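# LIMITS OF DOUBLE ROBUSTNESS IN PARTLY LINEAR TRANSFORMATION MODELS WITH CURRENT STATUS DATA

Claude

*Autonomous unpublished manuscript*

We ask whether, in a partly linear transformation model for current status data, knowledge of the design distribution can replace smoothness of the nonparametric covariate effect. For every real-analytic error distribution with positive density, any estimator of the regression parameter fails to be root-$n$ consistent at all but a meager set of parameters with continuous effect. We then find the local minimax risk for the three standard models when the effect is only known to be bounded. For this we assume a known design density bounded below, a continuous covariate with nonzero coefficient, and an index whose range is an interval. The risk is $n^{-1/2+(a+o(1))/\log\log n}$ in the Cox model, $n^{-\gamma/2+o(1)}$ in the proportional odds model and $(b+o(1))\log\log n/\log n$ in the probit model, with explicit $a,b>0$ and $0<\gamma<1$. A modification of the penalized MLE attains these rates and keeps its pointwise efficiency at smooth effects.

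*AMS subject classifications.* Primary 62G20, 62C20; secondary 62N02, 30E10.

*Key words and phrases.* Analytic continuation, current status data, double robustness, frailty, minimax lower bounds, transformation models.

## 1. Introduction

Suppose that an outcome $U$ depends on covariates $Z\in\mathbb R^d$ and $W\in\mathbb R$ through $H(U)=-\beta'Z-h(W)+e$. Here $H$ is an unknown increasing function, $h$ is an unknown function, and the independent error $e$ has a known distribution $F$. With current status data, each subject is inspected once, at a time $V$ independent of $U$ given $(Z,W)$. We record $X=(V,\Delta,Z,W)$, where $\Delta=\mathbf 1\{U\le V\}$. Thus

$$P[\Delta=1\mid Z,V,W]=F(\beta'Z+h(W)+H(V)).\tag{1.1}$$

We call the law of $(Z,V,W)$ the design.

Huang [9] established efficiency of the MLE in the Cox model without $h$. Ma and Kosorok [15] proved that a penalized MLE of $\beta$ in (1.1) is root-$n$ consistent and efficient when $h$ is bounded and smooth. Spline estimators were later studied by Cheng and Wang [2] and by Liu, Lu and McMahan [14], again for smooth effects. At the end of their Section 6, Ma and Kosorok ask whether double robustness is possible in this model. A doubly robust estimator should remain valid when the assumptions on $h$ fail, provided that the distribution of the linear covariates is correctly specified.

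With the identity link this is possible at the root-$n$ rate; see [1, 8] for minimax theory without smoothness assumptions. Binary regression is harder. Omitted covariates bias the coefficients even in randomized studies [5], and doubly robust estimating functions need not exist [19]. For the logistic link, Tchetgen Tchetgen, Robins and Rotnitzky [20] obtain double robustness by modeling the covariate law among subjects with $\Delta=0$. That law depends on $h$, so the design does not determine it.

Our aim is to find out exactly how much protection a correct design gives. We first show that it does not give root-$n$ consistency for any real-analytic $F$ with positive density. We then compute the local minimax risk $E\|\hat\beta-\beta\|$ near $(\beta_0,H_0)$ when $h$ is only known to satisfy $|h|\le c$. Let $I=[t_0,t_1]$ be the range of $\beta_0'Z+H_0(V)$. Under the conditions of Section 2, which include one continuous covariate with nonzero coefficient, the answers are as follows.

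| Model | Local minimax risk |
|---|---|
| Cox | $n^{-1/2}\,[\coth\{(t_1-t_0)/4\}]^{(1+o(1))\log n/(2\log\log n)}$ |
| Proportional odds | $n^{-\gamma(I,c)/2+o(1)}$ |
| Probit | $(1+o(1))\,c^2\Vert\beta_0\Vert\log\log n/(4\log n)$ |

The exponent $\gamma(I,c)\in(0,1)$ is a ratio of elliptic integrals. In all three models the direction of $\beta$ can be estimated at the root-$n$ rate up to logarithms, and so can $\beta$ itself if $H$ is known. The loss therefore comes from the two nonparametric components acting together. A rough $h$ imitates a change in the scale of the error, and the unknown $H$ absorbs what remains of that change.

A rough $h$ behaves like an unobserved frailty, and this connects our problem to mixture models. The device of randomizing a rough nuisance function appears in Robins and Ritov [18]. For the mixed proportional hazards model, identification is due to Elbers and Ridder [4], and Hahn [6] and Ishwaran [10] showed that root-$n$ estimation can fail. Horowitz [7] estimates the scale from durations near zero, which a bounded inspection window excludes. For fully observed Gaussian data with bounded means, Kotekal [13] found the order $\log\log n/\log n$ for estimating the variance. Our probit lower bound builds on moment matching by Gaussian quadrature, as in Wu and Yang [22]; the additions here are the exact constant and the treatment of binary data with unknown $H$. The Cox and proportional odds rates come from quantitative analytic continuation, in the spirit of [3]. To our knowledge they are new.

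Section 2 gives the assumptions, and Section 3 shows that root-$n$ consistency fails. Section 4 solves the deterministic problem that governs the rates. An estimator is constructed in Section 5. Section 6 contains the minimax theorem and the doubly robust modification of the penalized MLE. All proofs are in Section 7.

## 2. The data setup and model assumptions

### 2.1. Data and model assumptions

We observe $n$ i.i.d. copies of $X$ satisfying (1.1), with $V,W\in[0,1]$. As in [15], the effect is centered by $Eh(W)=0$. The lower bounds use only the first of the following two conditions on the design.

**A1.** $Z$ is bounded, and the law $P_W$ of $W$ has no atoms.

**A2.** The design has a density $p$, bounded away from zero, with respect to $\mu\times\mathrm{Leb}\times P_W$. Here $\mu=\mathrm{Uniform}[0,1]\times\mu_2$, where $\mu_2$ is a compactly supported law on $\mathbb R^{d-1}$ with nonsingular covariance. The factor $\mu_2$ is absent if $d=1$.

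Thus the first covariate is continuous, while the others may be discrete. Exact rates are computed near a point $(\beta_0,H_0)$ of the following kind.

**B.** The first coordinate of $\beta_0$ is nonzero, $H_0$ is continuous and strictly increasing, and
$$\{\beta_0'z+H_0(v):z\in(0,1)\times\operatorname{supp}\mu_2,\ v\in[0,1]\}$$
is an interval $(t_0,t_1)$.

The last requirement is automatic if $\operatorname{supp}\mu_2$ is connected. Fix $c>0$. Let $\Psi(\eta)$ consist of all $(\beta,h,H)$ such that $\|\beta-\beta_0\|\le\eta$, $H$ is strictly increasing with $\sup|H-H_0|\le\eta$, and $h$ is measurable and centered with $|h|\le c$. Put

$$R_n(\eta)=\inf_{T_n}\sup_{\Psi(\eta)}E\|T_n-\beta\|.$$

The estimators $T_n$ are allowed to use the design.

### 2.2. Examples of transformation models

We refer to the following as the three standard models.

1. The Cox model, $F(t)=1-\exp(-e^t)$.
2. The proportional odds model, $F(t)=e^t/(1+e^t)$.
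3. The probit model, $F=\Phi$, with density $\phi$.

Theorem 1 below also covers the odds-rate family and the Cauchy distribution.

## 3. Failure of root-$n$ consistency

For a finite signed measure $G$, write $F_G(t)=\int F(t+s)\,dG(s)$. Let $\mathcal G_c$ be the set of probability measures on $[-c,c]$ with mean zero. We study the relation

$$\sup_{t\in I}|F_G(t)-F_{\tilde G}(\alpha t+b)|\le\epsilon,\qquad G,\tilde G\in\mathcal G_c,\tag{3.1}$$

where $I$ is a nondegenerate compact interval.

**LEMMA 1.** *Assume A1 and that $F$ has a positive density. Let $(\beta_0,h_0,H_0)$ be a parameter for which $\beta_0'Z+h_0(W)+H_0(V)\in I$. Suppose that (3.1) holds for $(G_n,\tilde G_n,\alpha_n,b_n,\epsilon_n)$, with $\alpha_n>0$. Then there are two priors, concentrated respectively on parameters*

$$(\beta_0,\ h_0+g-\bar g,\ H_0+\bar g)\quad\text{and}\quad(\alpha_n\beta_0,\ \alpha_nh_0+g-\bar g,\ \alpha_nH_0+b_n+\bar g),$$

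*where $g\in C^\infty[0,1]$, $|g|\le c$, $\bar g=Eg(W)$ and $|\bar g|\le1/n$. The corresponding laws of the sample are within $C\sqrt n\,\epsilon_n+o(1)$ in total variation, with $C$ depending only on $F$, $I$ and $c$.*

Let $\mathcal X$ be the set of all $(\beta,h,H)$ with $h$ continuous and centered and $H$ continuous and nondecreasing. It is complete in the uniform metric. A subset is meager if it is a countable union of nowhere dense sets.

**THEOREM 1.** *Fix a design satisfying A1, and let $F$ be real-analytic with positive density. For any sequence of estimators $T_n$, the set of points of $\mathcal X$ at which $\sqrt n(T_n-\beta)=O_P(1)$ is meager.*

**REMARK 1.** Strictly increasing $H$ form a dense $G_\delta$ set. Hence every neighborhood in $\mathcal X$ contains a fixed parameter, with strictly increasing $H$, at which $T_n$ is not root-$n$ consistent. This rules out double robustness at the root-$n$ rate even in the pointwise sense. There is no conflict with [15], because Sobolev functions form a meager subset of $C[0,1]$.

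## 4. Recovering the scale of a mixture

Define

$$\delta(\epsilon;I,c)=\sup\{|\alpha-1|:\text{(3.1) holds for some }b,G,\tilde G\}.$$

**LEMMA 2.** *In the three standard models, $\alpha\to1$ and $b\to0$ as $\epsilon\to0$, uniformly over the solutions of (3.1).*

For $I=[t_0,t_1]$, let $q(x)=(x-e^{t_0})(x-e^{t_1})(x+e^{-c})(x+e^c)$ and

$$\gamma(I,c)=\frac{\max\left\{\int_{-e^{-c}}^0q(x)^{-1/2}dx,\ \int_{-\infty}^{-e^c}q(x)^{-1/2}dx\right\}}{\int_{-e^{-c}}^{e^{t_0}}q(x)^{-1/2}dx}.\tag{4.1}$$

This number depends continuously on $(t_0,t_1,c)$, and (7.3) below shows that it lies in $(0,1)$.

**THEOREM 2.** *Let $\epsilon\to0$, and write $L=\log(1/\epsilon)$ and $\delta=\delta(\epsilon;I,c)$.*

(i) *In the Cox model, $\log(\delta/\epsilon)\sim\dfrac{L}{\log L}\log\coth\dfrac{t_1-t_0}4$.*

(ii) *In the proportional odds model, $\log\delta\sim-\gamma(I,c)L$.*

(iii) *In the probit model, $\delta\sim\dfrac{c^2\log L}{4L}$.*

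**REMARK 2.** In the first two models $F$ has the imaginary period $2\pi i$. Every mixture inherits this period, and rescaling changes it. The scale can therefore be recovered by analytic continuation. The Cox link is entire, so little accuracy is lost, whereas the poles of the logistic link cost a power of $\epsilon$. The probit link has no period, and there the proof rests on positivity and bounded support of the mixing law.

## 5. Estimation under a known design

Assume A2 and fix $C_0<\infty$. Let $\Xi$ consist of all $\xi=(\beta,H,G)$ with $\|\beta\|\le C_0$, $H$ nondecreasing, $|H|\le C_0$ and $G\in\mathcal G_c$. The true $\xi$ has $G$ equal to the law of $h(W)$. Define

$$M_\xi(z,v)=\int_0^vF_G(\beta'z+H(s))\,ds,\qquad \|M\|_*^2=\int\sup_{v}M(z,v)^2\,d\mu(z).$$

Let $Q$ be the kernel of the orthogonal projection in $L_2(\mu)$ onto the polynomials of degree at most $\lceil\log^2n\rceil$. Divide the sample into $\lceil\log^2n\rceil$ nearly equal batches, with empirical measures $\mathbb P^{(j)}$, and set

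$$\widehat M_j(z,v)=\mathbb P^{(j)}\left[\frac{\Delta\,Q(z,Z)\mathbf 1\{V\le v\}}{p(Z,V,W)}\right].$$

Call $\xi$ *accepted* if, for more than half of the batches,
$$\|\widehat M_j-M_\xi\|_*<n^{-1/2}(\log n)^{d+2}.$$
Let $\mathcal B_n$ be the smallest closed ball containing the $\beta$-components of all accepted $\xi$, with $\mathcal B_n=\{0\}$ if there are none. Our estimator $\tilde\beta_n$ is the center of $\mathcal B_n$. For measurability, the candidates are restricted to a countable subset of $\Xi$ on which the pairs $(\beta,M_\xi)$ are dense.

Index coefficients can commonly be estimated up to scale without knowing the link [17]. The following version allows an unknown monotone $H$ and also controls the link itself.

**LEMMA 3.** *Assume A2 and B in one of the standard models, with $C_0>\|\beta_0\|\vee\sup|H_0|$. Let $I'\subset(t_0,t_1)$ be a compact interval and let $\eta$ be sufficiently small. Suppose that $\xi,\tilde\xi\in\Xi$, that $(\beta,H)$ is within $\eta$ of $(\beta_0,H_0)$, and that $\|M_\xi-M_{\tilde\xi}\|_*\le\epsilon\le1/3$. Then there are $\alpha$ and $b$ such that*

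$$\sup_{t\in I'}|F_G(t)-F_{\tilde G}(\alpha t+b)|+\|\tilde\beta-\alpha\beta\|\le C\epsilon\log^6(1/\epsilon).$$

*If $H=\tilde H=H_0$, then $|\alpha-1|$ obeys the same bound.*

**THEOREM 3.** *Assume A2 and B in one of the standard models, with $C_0>\|\beta_0\|\vee\sup|H_0|$. Let $I^-\subset(t_0,t_1)$ be a nondegenerate compact interval, let $\eta$ be sufficiently small, and put $e_n=n^{-1/2}(\log n)^{d+9}$. For large $n$, uniformly over $\Psi(\eta)$, with probability at least $1-1/n$ we have $\beta\in\mathcal B_n$ and*

$$\operatorname{radius}(\mathcal B_n)\le(\tfrac12+o(1))\|\beta\|\,\delta(e_n;I^-,c)+e_n,\qquad \left\|\frac{\tilde\beta_n}{\|\tilde\beta_n\|}-\frac\beta{\|\beta\|}\right\|\le e_n.$$

*If $H=H_0$ is known and the candidates are restricted accordingly, the radius is at most $e_n$.*

## 6. Rates of convergence and double robustness

### 6.1. The minimax risk

Write $a_n(\eta)\Rightarrow a$ if both $\liminf_na_n(\eta)$ and $\limsup_na_n(\eta)$ tend to $a$ as $\eta\downarrow0$.

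**THEOREM 4.** *Assume A1, A2 and B, and let $I=[t_0,t_1]$.*

(i) *In the Cox model,*
$$\frac{\log\log n}{\log n}\,\log\{\sqrt n\,R_n(\eta)\}\Rightarrow\frac12\log\coth\frac{t_1-t_0}4.$$

(ii) *In the proportional odds model,*
$$-\frac{\log R_n(\eta)}{\log n}\Rightarrow\frac{\gamma(I,c)}2.$$

(iii) *In the probit model,*
$$\frac{\log n}{\log\log n}\,R_n(\eta)\Rightarrow\frac{c^2\|\beta_0\|}4.$$

*The maximal risk of $\tilde\beta_n$ over $\Psi(\eta)$ satisfies the same relations, provided $C_0>\|\beta_0\|\vee\sup|H_0|$.*

**REMARK 3.** If $I=[-c,c]$, the symmetries $x\mapsto-x$ and $x\mapsto1/x$ in (4.1) give $\gamma=1/2$. The proportional odds rate is then $n^{-1/4+o(1)}$, whatever the value of $c$.

**REMARK 4.** The lower bounds use only $C^\infty$ effects with $\sup|h|<c$. Theorem 4 therefore also holds for the class of effects in [15], where the roughness of $h$ is finite but has no prescribed bound.

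**REMARK 5.** The lower bounds need only A1, $\beta_0\ne0$ and a strictly increasing $H_0$, with $I$ any compact interval containing the range of $\beta_0'Z+H_0(V)$. In particular they apply to a single binary covariate. We do not claim that they are sharp in that case.

### 6.2. A doubly robust modification of the penalized MLE

Now regard $p$ as a working design, satisfying A1 and A2, which may be wrong. Let $\hat\beta_n$ be the penalized MLE of [15], which takes values in a bounded set. Compare the empirical distribution function of $(Z,V,W)$ with that of the working design. If their uniform distance exceeds $n^{-1/2}\log n$, put $\check\beta_n=\hat\beta_n$. Otherwise, enlarge the radius of $\mathcal B_n$ by $n^{-1/2}\log n$, and let $\check\beta_n$ be the point of the enlarged ball nearest to $\hat\beta_n$.

**COROLLARY 1.** *Consider one of the standard models.*

(a) *Fix a distribution satisfying (1.1), with $\|\beta\|\le C_0$, $|H|\le C_0$ and $|h|\le c$, at which $\hat\beta_n$ is root-$n$ consistent. Then $P(\check\beta_n=\hat\beta_n)\to1$, whether or not the working design is correct. In particular, $\check\beta_n$ is efficient there whenever $\hat\beta_n$ is.*

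(b) *Suppose that the working design is correct and that the conditions of Theorem 4 hold. Then the maximal risk of $\check\beta_n$ over $\Psi(\eta)$ satisfies relations (i) and (ii) of that theorem. In the probit model it is asymptotically at most twice the value in (iii).*

## 7. Proofs

The symbol $\lesssim$ denotes inequality up to a constant, and $C$ may change from line to line. We use three elementary tools.

**T1.** A function analytic and bounded inside the Bernstein ellipse with parameter $r_1>1$ around an interval has Chebyshev coefficients $O(r_1^{-j})$. Its truncation at degree $k$ therefore has error $O(r_1^{-k})$ on the interval, and is $O((R/r_1)^k)$ inside the ellipse with parameter $R>r_1$. Also, a polynomial of degree $k\ge1$ with $L_2$ norm at most one on a fixed interval has coefficients bounded by $C^k$.

**T2.** If $g$ is analytic and bounded on a fixed complex neighborhood of a compact interval $J$, and $\epsilon\le1/3$, then
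$$\|g\|_{C^1(J)}\lesssim\log^3(1/\epsilon)\,(\|g\|_{L_2(J)}+\epsilon).$$
To see this, approximate $g$ within $\epsilon$ in $C^1(J)$ by a polynomial of degree $O(\log(1/\epsilon))$, and apply the Markov and Nikolskii inequalities.

**T3.** Let $0<c^-<c$, let $I$ lie in the interior of a compact interval $I^+$, and let $G_0$ be uniform on $[-c^-,c^-]$. Suppose that $u\to0$. Let $\sigma$ be signed measures on $[-c^-,c^-]$ with total mass zero and densities tending uniformly to zero, such that
$$\sup_{t\in I^+}|F_{G_0}((1+u)t)-F_{G_0+\sigma}(t)|\le\epsilon.$$
Then (3.1) eventually holds with $G=G_0$ and $\alpha=1/(1+u)$. Here $b\to0$ is the mean of $G_0+\sigma$, and $\tilde G$ is $G_0+\sigma$ shifted to have mean zero.

**PROOF OF LEMMA 1.** Fix $n$. Partition $[0,1]$ into intervals of small $P_W$-mass, and assign to them independent values drawn from $G_n$. Let $g$ take these values, except on short transition intervals where it interpolates smoothly between neighboring values.

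Since $P_W$ has no atoms, we can choose the partition and the transitions so that two events each have probability at least $1-1/n$. The first is that $W_1,\dots,W_n$ lie in distinct intervals and avoid the transitions. The second is $|\bar g|\le1/n$, for which we use Chebyshev's inequality and the zero mean of $G_n$. Use the same partition, chosen fine enough for both, for $\tilde G_n$.

Write $\theta_i=\beta_0'Z_i+h_0(W_i)+H_0(V_i)$. Given covariates in the first event, the $\Delta_i$ are independent under either mixture. Their success probabilities are $F_{G_n}(\theta_i)$ and $F_{\tilde G_n}(\alpha_n\theta_i+b_n)$, respectively. The former are bounded away from zero and one, so the Kullback–Leibler divergence is $O(n\epsilon_n^2)$. Apply Pinsker's inequality. Finally, conditioning the priors on the second event changes each mixture by at most $1/n$. □

**PROOF OF THEOREM 1.** For an integer $M\ge1$, let
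$$A_M=\{\psi\in\mathcal X:P_\psi(\sqrt n\|T_n-\beta\|>M)\le1/4\text{ for all }n\}.$$
For each $n$ the law of the sample is continuous in $\psi$ in total variation, so $A_M$ is closed. Every point of root-$n$ consistency belongs to some $A_M$. It suffices to show that $A_M$ has empty interior.

Suppose that $(\beta_0,h_0,H_0)$ is an interior point. We may take $\beta_0\ne0$. Let $I$ contain the range of its index. Choose $c$ so small that the parameters in Lemma 1 eventually lie in $A_M$ whenever $\alpha_n\to1$ and $b_n\to0$. Take $c^-$, $I^+$ and $G_0$ as in T3.

The functions $F_\nu$, where $\nu$ has mass zero and a bounded density on $[-c^-,c^-]$, are dense in $C(I^+)$. Indeed, suppose a signed measure $\rho$ on $I^+$ annihilates them. Then $s\mapsto\int F(t+s)\,d\rho(t)$ is constant on an interval, and hence on $\mathbb R$ by analyticity. Differentiating and taking Fourier transforms shows that the transform of $\rho$ vanishes near zero. This transform is entire, so $\rho=0$.

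Given $\kappa>0$, choose such a $\nu$ with $|F_\nu(t)-tF_{G_0}'(t)|\le\kappa$ on $I^+$. Put $u=3M/(\|\beta_0\|\sqrt n)$ and $\sigma=u\nu$. Then T3 applies with $\epsilon=\kappa u+O(u^2)$. For small $\kappa$ and large $n$, the mixtures of Lemma 1 are at total variation distance less than $1/2$.

On the other hand, the events $\{\sqrt n\|T_n-\beta_0\|\le M\}$ and $\{\sqrt n\|T_n-\alpha_n\beta_0\|\le M\}$ are eventually disjoint. Each has probability at least $3/4$ under its own mixture. This is a contradiction. □

**PROOF OF LEMMA 2.** Take solutions of (3.1) with $\epsilon\to0$. Since $F_G$ is bounded away from zero and one on $I$, the pair $(\alpha,b)$ stays bounded. Along a subsequence all four arguments converge, and in the limit $F_G(t)=F_{\tilde G}(\alpha t+b)$ on $I$. By analyticity this holds on $\mathbb R$, and $\alpha>0$.

As $t\to-\infty$, $\log F_G(t)\sim t$ in the first two models and $\log F_G(t)\sim-t^2/2$ in the third. Hence $\alpha=1$. The distributions $F_G$ and $F_{\tilde G}$ have the same mean, so $b=0$. □

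**PROOF OF THEOREM 2.** Throughout, $\kappa>0$ is arbitrarily small, $c^-<c<c^+$ are arbitrarily close to $c$, and $I^+$ is an arbitrarily small enlargement of $I$. The asserted constants are continuous in these quantities.

For the upper bounds, Lemma 2 lets us absorb $b$ into $\tilde G$. We may thus assume that $b=0$, that $\alpha\to1$, and that both measures are supported on $[-c^+,c^+]$. In parts (i) and (ii), write $S_G(x)=F_G(\log x)$ and
$$D(x)=S_G(x)-S_{\tilde G}(x^\alpha),\qquad B_u(x)=\frac{S_{G_0}(x^{1+u})-S_{G_0}(x)}u,$$
with principal powers and $G_0$ as in T3. Relation (3.1) says that $|D|\le\epsilon$ on $[x_0,x_1]=[e^{t_0},e^{t_1}]$.

*Part (i), upper bound.* Here $S_G(x)=\int(1-e^{-xe^s})\,dG(s)$ is entire. Substitute
$$x(\zeta)=\frac{x_0+x_1}2-\frac{x_1-x_0}4(\zeta+\zeta^{-1}),\qquad|\zeta|\ge1.$$
The unit circle maps onto $[x_0,x_1]$. The half-line $(-\infty,0]$ corresponds to $[r,\infty)$, where $r=\coth\{(t_1-t_0)/4\}$. The coefficient
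$$d_k=\frac1{2\pi i}\oint_{|\zeta|=1}D(x(\zeta))\,\zeta^{-k-1}d\zeta$$
satisfies $|d_k|\le\epsilon$. The boundary values of $D$ on the two sides of the slit are conjugate. Expanding the contour to radius $R_1>r$ therefore gives

$$d_k=\frac1\pi\int_r^{R_1}\operatorname{Im}D(x(\zeta+i0))\,\zeta^{-k-1}d\zeta+O\Big(R_1^{-k}\sup_{|\zeta|=R_1}|D|\Big).\tag{7.1}$$

Take $k=\lceil(1-\kappa)^{-2}L/\log L\rceil$ and $R_1=k^{1-\kappa}$. Since $\alpha\to1$, the supremum is $e^{o(k)}$, and the last term is $O(\epsilon)$.

On the slit $S_G$ is real. With $y=|x|^\alpha e^{i\pi\alpha}$, the imaginary part of $D$ is, up to a fixed sign,
$$\int e^{-e^s\operatorname{Re}y}\sin(e^s|x|^\alpha\sin\pi\alpha)\,d\tilde G(s).$$
On $[r,r+1]$ this has constant sign and modulus at least a constant times $|\alpha-1|(\zeta-r)^2$. That part of (7.1) has modulus at least a constant times $|\alpha-1|r^{-k}k^{-3}$. The part over $[r+1,R_1]$ is at most $|\alpha-1|e^{o(k)}(r+1)^{-k}$, which is negligible in comparison. Hence $|\alpha-1|\lesssim\epsilon k^3r^k$, as required.

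*Part (i), lower bound.* Define $r$ from $I^+$, and fix $1<r_1<r$. The closed Bernstein ellipse with parameter $r_1$ around $\exp(I^+)$ lies in the open right half-plane. There $B_u$ is analytic and bounded, uniformly for small $u$. Applying T1 to $e^xB_u(x)/x$ gives real numbers $b_j$ with $|b_j|\le C^k$ and
$$\Big|B_u(x)-e^{-x}\sum_{j=1}^kb_jx^j\Big|\lesssim r_1^{-k},\qquad x\in\exp(I^+).$$

Use the variable $y=e^s-1$ on a fixed small interval $[-y_0,y_0]$. Let $\nu$ have a polynomial density in $y$, of degree at most $3k$, such that
$$\int(-y)^j\,d\nu=\begin{cases}-j!\,b_j,&1\le j\le k,\\0,&j=0\text{ or }k<j\le3k.\end{cases}$$
Expanding in Legendre polynomials shows that this density is bounded by $C^kk!$. The exponential series gives
$$S_\nu(x)=e^{-x}\sum_{j=1}^kb_jx^j+O\big(C^kk!/(3k)!\big).$$
Consequently

$$|S_{G_0}(x^{1+u})-S_{G_0+u\nu}(x)|\le C_1u\,r_1^{-k},\qquad x\in\exp(I^+).\tag{7.2}$$

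Take $k=\lfloor(1-\kappa)L/\log L\rfloor$ and $u=\epsilon r_1^k/C_1$. Then $uC^kk!\le e^{-\kappa L+o(L)}\to0$. By T3, $\delta\ge u/(1+u)$. Letting $r_1\uparrow r$ proves (i).

*Part (ii), the conformal map.* Now $S_G(x)=\int x(x+e^{-s})^{-1}dG(s)$. For $G$ on $[-c,c]$, this is analytic on the Riemann sphere outside $K=[-e^c,-e^{-c}]$.

We use the classical conformal map $\zeta$ of the complement of two real intervals onto an annulus $1<|\zeta|<R$; see [16]. It is given by $d\log\zeta=\mathrm{const}\cdot q(x)^{-1/2}dx$ and commutes with conjugation. Its inverse extends continuously to the boundary, taking the inner circle onto $[x_0,x_1]$ and the outer circle onto $K$. Normalize it so that the gap $(-e^{-c},x_0)$ maps to $(1,R)$. The other gap maps to $(-R,-1)$.

Write $\zeta(0)=r$, $\zeta(\infty)=-r'$ and $r_*=r\wedge r'$. Integrating $d\log\zeta$ along the gaps gives

$$\gamma(I,c)=1-\frac{\log r_*}{\log R}.\tag{7.3}$$

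*Part (ii), upper bound.* Use the map for $(I,c^+)$, and fix $R_1\in(r\vee r',R)$. The region $|\zeta|\le R_1$ stays away from $K$, and $x^\alpha\to x$ uniformly in the spherical metric. Thus $D$ is bounded in this region and analytic off the slits $[r,R_1]$ and $[-R_1,-r']$. Formula (7.1) holds with an integral over each slit and with remainder $O(R_1^{-k})$.

On either slit the imaginary part of $D$ is, up to a fixed sign,
$$|x|^\alpha\sin(\pi\alpha)\int\frac{e^{-s}}{\big||x|^\alpha e^{i\pi\alpha}+e^{-s}\big|^2}\,d\tilde G(s).$$
This has constant sign and modulus at least a constant times $|\alpha-1|\min(|x|^\alpha,|x|^{-\alpha})$. The map is conformal at $0$ and $\infty$. The two slit integrals therefore have moduli at least constant multiples of $|\alpha-1|r^{-k}k^{-3}$ and $|\alpha-1|(r')^{-k}k^{-3}$.

The sign of the first integral does not depend on $k$, while that of the second alternates. For one parity of $k$ they do not cancel, and then
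$$|\alpha-1|\lesssim k^3r_*^k(\epsilon+R_1^{-k}).$$
Choose $k$ of this parity with $R_1^{-k}\asymp\epsilon$, let $R_1\uparrow R$, and use (7.3).

*Part (ii), lower bound.* Use the map for $(I^+,c^-)$. By reflection, $J=\zeta+\zeta^{-1}$ extends across $\exp(I^+)$. It maps the complement of $K$ conformally onto the interior of the Bernstein ellipse with parameter $R$ around $[-2,2]$.

Fix $1<r_1<r_*$. The preimage of the closed ellipse with parameter $r_1$ is a compact subset of $\mathbb C\setminus(-\infty,0]$, on which $B_u$ is analytic and uniformly bounded. Apply T1 to
$$\frac{B_u}{(J-J(0))(J-J(\infty))},$$
regarded as a function of $J$, and multiply the resulting polynomial by the denominator. We obtain a function $Y$, analytic off $K$ and real on the rest of the real line, such that
$$Y(0)=Y(\infty)=0,\qquad|Y|\lesssim(R/r_1)^k,\qquad\sup_{\exp(I^+)}|Y-B_u|\lesssim r_1^{-k}.$$

Apply Cauchy's formula to $Y(x)/x$ and collapse the contour onto $K$. This gives $Y=S_\nu$, where $\nu$ has a real density on $[-c^-,c^-]$ bounded by $C(R/r_1)^k$. Its total mass is $Y(\infty)=0$. Hence (7.2) holds again.

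Take $k=\lceil L/\log R\rceil$ and $u=k^{-1}(r_1/R)^k$. The density of $u\nu$ tends to zero, and the error in (7.2) is eventually below $\epsilon$. Apply T3 and let $r_1\uparrow r_*$. This proves (ii).

*Part (iii), an inequality for orthogonal polynomials.* Let $\nu=\nu_1*N(0,\tau)$, where $\tau>0$ and $\nu_1$ is a nonzero positive measure with compact support. Let $p_j$ be the orthonormal polynomials of $\nu$, and put $a_j=\int s\,p_{j-1}p_j\,d\nu>0$. We claim that

$$a_j^2\ge j\tau.\tag{7.4}$$

Write the density of $\nu$ as $e^{-\Lambda}$. The function $s^2/(2\tau)-\Lambda(s)$ is the logarithm of a Laplace transform, and so is convex. Hence $\Lambda''\le1/\tau$.

Let $(s_1,\dots,s_j)$ have density proportional to $\prod_{i<l}(s_i-s_l)^2\prod_ie^{-\Lambda(s_i)}$. This is the determinantal ensemble with kernel $K_j(s,t)=\sum_{i<j}p_i(s)p_i(t)$ relative to $\nu$; see [12]. By the Christoffel–Darboux formula, $Y=\sum s_i$ has variance
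$$\tfrac12\iint(s-t)^2K_j(s,t)^2\,d\nu(s)\,d\nu(t)=a_j^2.$$
Put $S=\sum\Lambda'(s_i)$. The factor $\prod(s_i-s_l)^2$ is translation invariant, so integration by parts in the direction $(1,\dots,1)$ gives
$$ES=0,\qquad E(YS)=j,\qquad ES^2=E\sum\Lambda''(s_i)\le j/\tau.$$
The Cauchy–Schwarz inequality now yields (7.4).

*Part (iii), upper bound.* After exchanging $G$ and $\tilde G$ and shrinking $I$ if necessary, assume $\alpha<1$. Put $\tau=1-\alpha^2$. Then
$$g(t):=\frac{F_G'(t)-\alpha F_{\tilde G}'(\alpha t)}{\phi(t)}=\int e^{ts}\,d(\nu_0-\nu)(s),\qquad\nu=\nu_1*N(0,\tau).$$
Here $\nu_0$ and $\nu_1$ are positive measures on $[-c^+,c^+]$ whose masses are bounded above and below. By T2, $|g|\lesssim\epsilon L^3$ on $I$.

Since $|g(z)|\lesssim e^{C|z|+|z|^2/2}$, the $j$th Taylor coefficient of $g$ at zero is at most $(C/j)^{j/2}$. Truncation at degree $\lceil3L/\log L\rceil$ thus has error at most $\epsilon$ on $I$. By T1, all coefficients up to that degree are at most $\epsilon^{1-o(1)}$. With $k=\lfloor(1-\kappa)L/(2\log L)\rfloor$, it follows that

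$$\max_{j\le2k+1}\Big|\int s^j\,d(\nu_0-\nu)\Big|\le(2k+1)!\,\epsilon^{1-o(1)}\le\epsilon^{\kappa-o(1)}.\tag{7.5}$$

Suppose that $4k\tau\ge(1+\kappa)(c^+)^2$. Put $l=\lfloor\sqrt k\rfloor$ and $q_\pm=l^{-1/2}\sum_{j=k-l+1}^k(\pm1)^jp_j$. Then $\int q_\pm^2\,d\nu=1$. The three-term recurrence and (7.4) give
$$\int s\,(q_+^2-q_-^2)\,d\nu=\frac4l\sum_{j=k-l+2}^ka_j\ge(4-o(1))\sqrt{k\tau}.$$

Because $1/\tau\lesssim k$, the density of $\nu$ is at least $C^{-k}$ on $[-1,1]$. The coefficients of $q_\pm$ are therefore at most $C^k=\epsilon^{-o(1)}$. By (7.5), replacing $\nu$ with $\nu_0$ changes the preceding integrals by $o(1)$. But $\nu_0$ is positive and supported on $[-c^+,c^+]$, so
$$\int s\,(q_+^2-q_-^2)\,d\nu_0\le2c^++o(1).$$
This contradicts the supposition. Hence $\tau<(1+\kappa)(c^+)^2/(4k)$, and $1-\alpha\sim\tau/2$ gives the upper bound.

*Part (iii), lower bound.* Set
$$k=\Big\lceil\frac{(1+\kappa)L}{2\log L}\Big\rceil,\qquad m=\lceil(1+\kappa)k\rceil,\qquad\tau=\frac{c^2}{4m},\qquad\alpha=\sqrt{1-\tau}.$$
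Consider the symmetric tridiagonal matrix of order $m+1$ with zero diagonal and off-diagonal entries $\sqrt{j\tau}$, $1\le j\le m$. Replace its $k$th off-diagonal entry by $\sqrt{\lambda\tau}$, where $\lambda\in[k,m]$. Let $\nu_\lambda$ be the spectral measure at the first coordinate vector. It is a symmetric probability measure on $[-c,c]$, since the matrix has norm at most $2\sqrt{m\tau}=c$.

The moments of $\nu_\lambda$ are sums of nonnegative weights of lattice paths, and the unmodified infinite matrix gives the moments of $N(0,\tau)$. Three facts follow.

1. For every $\lambda$, the moments of order below $2k$ equal the Gaussian ones.
2. For $\lambda=k$, equality holds through order $2m+1$, and the higher moments do not exceed the Gaussian ones.
3. Increasing $\lambda$ from $k$ to $m$ raises the moment of order $2k$ by $(m-k)(k-1)!\,\tau^k$ and lowers no moment.

The Gaussian integral of $e^{s^2/2}$ is $1/\alpha$. By the second fact, $\int e^{s^2/2}d\nu_k$ lies below $1/\alpha$ by at most $\sum_{j>m}\tau^j\le\tau^m$. By the third, the integral increases by at least $\kappa(\tau/2)^k$ as $\lambda$ goes from $k$ to $m$. Since $\tau\to0$, this increase eventually exceeds $\tau^m$. So some $\lambda$ makes
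$$dG(s)=\alpha e^{s^2/2}\,d\nu_\lambda(s)$$
a member of $\mathcal G_c$. By the first fact, uniformly on bounded intervals,
$$F_G'(t)=\alpha\phi(t)\int e^{-ts}d\nu_\lambda(s)=\alpha\phi(\alpha t)+O(C^kk^{-2k}).$$
Symmetry gives $F_G(0)=1/2$, and $C^kk^{-2k}=o(\epsilon)$. Thus (3.1) holds with $b=0$ and $\tilde G$ the point mass at zero. Finally $1-\alpha\sim c^2/(8m)$, which proves (iii). □

**PROOF OF LEMMA 3.** Write $L=\log(1/\epsilon)$ and $\theta(z,v)=\beta'z+H(v)$. Since $H_0$ is strictly increasing, we can enlarge $I'$ within $(t_0,t_1)$ so that, for small $\eta$, it contains $\theta(z,v)$ for all $z\in\operatorname{supp}\mu$ and $v\in[1/3,2/3]$.

Under $\mu\times\mathrm{Leb}$, the density of $\theta$ is bounded below on $I'$, uniformly for small $\eta$. Indeed, by B each $t\in I'$ is attained at $(\beta_0,H_0)$ with $0<z_1<1$. The equation $\theta=t$ remains solvable for $z_1\in(0,1)$ when $t$, the parameters and the other variables are slightly perturbed. This bounds the density below near $t$, and compactness finishes the argument.

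For a function $u(z,v)$, let $N(u)=\|\int_0^vu(z,s)\,ds\|_*$. We use the integration-by-parts bound

$$\sup_v\Big|\int_0^vuw\Big|\le\sup_v\Big|\int_0^vu\Big|\,\{\sup|w|+\operatorname{TV}(w)\},\tag{7.6}$$

where TV denotes total variation.

On any compact interval, the functions $F_G$ have derivatives bounded below and extend to bounded analytic functions on a fixed neighborhood, uniformly in $G\in\mathcal G_c$. Hence $\chi=F_{\tilde G}^{-1}\circ F_G$ also has such an extension. Put $m=F_G(\theta)$, $\tilde m=F_{\tilde G}(\tilde\beta'z+\tilde H(v))$ and
$$g(z,v)=\chi(\theta(z,v))-\tilde\beta'z-\tilde H(v)=F_{\tilde G}^{-1}(m)-F_{\tilde G}^{-1}(\tilde m).$$
This equals $m-\tilde m$ times a smooth function of $(m,\tilde m)$. The multiplier has bounded variation in $v$, because $m$ and $\tilde m$ are monotone. So (7.6) gives $N(g)\lesssim\epsilon$.

Apply T2 to $z_1\mapsto\int_0^vg$, with the other variables fixed. Taking the supremum over $v$ and integrating gives $N(\partial g/\partial z_1)\lesssim\epsilon L^3$. Put $\alpha=\tilde\beta_1/\beta_1$ and $\varrho=\chi'-\alpha$. Then $\partial g/\partial z_1=\beta_1\varrho(\theta)$, and $|\beta_1|$ is bounded below.

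Now use (7.6) with $u=\varrho(\theta)$ and $w=\varrho(\theta)\mathbf 1\{\theta\in I'\}$, and integrate over $z$. Since $\theta$ is monotone in $v$, the density bound and T2 give
$$\|\varrho\|_{L_2(I')}^2\lesssim\epsilon L^3\|\varrho\|_{C^1(I')}\lesssim\epsilon L^6(\|\varrho\|_{L_2(I')}+\epsilon).$$
Thus $\|\varrho\|_{L_2(I')}\lesssim\epsilon L^6$, and $\chi(t)=\alpha t+b+O(\epsilon L^6)$ on $I'$ for some $b$. This proves the bound on the links.

For an interval $J\subset[1/3,2/3]$,
$$\int_Jg(z,v)\,dv=|J|(\alpha\beta-\tilde\beta)'z+\int_J(\alpha H+b-\tilde H)+O(\epsilon L^6).$$
The left side is $O(\epsilon)$ in $L_2(\mu)$, and $\mu$ has nonsingular covariance. Taking $J=[1/3,2/3]$ gives $\|\alpha\beta-\tilde\beta\|\lesssim\epsilon L^6$. The integral on the right is then $O(\epsilon L^6)$ for every $J$. If $H=\tilde H=H_0$, subtracting its values for $[1/3,1/2]$ and $[1/2,2/3]$ gives $|\alpha-1|\lesssim\epsilon L^6$. □

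**PROOF OF THEOREM 3.** Let $\xi$ be the true triple. By A2, $E\widehat M_j(\cdot,v)$ is the polynomial projection of $M_\xi(\cdot,v)$. Also
$$\int Q(z,z')^2d\mu(z')=Q(z,z),\qquad\int Q(z,z)\,d\mu(z)\lesssim(\log n)^{2d}.$$
Applying T1 to $F_G$ shows that $M_\xi$ is uniformly within $1/n$ of a polynomial in $z$ of the allowed degree. Therefore $\|E\widehat M_j-M_\xi\|_*\lesssim(\log n)^d/n$.

For a sample of size $m$ and a square-integrable $g$, Theorem 2.14.1 of [21] gives
$$E\sup_v|(\mathbb P_m-P)[g\mathbf 1\{V\le v\}]|^2\le CPg^2/m.$$
Apply this for each $z$ and integrate. We obtain $E\|\widehat M_j-M_\xi\|_*^2\lesssim(\log n)^{2d+2}/n$.

For large $n$, each batch thus rejects $\xi$ with probability at most $1/4$. By Hoeffding's inequality, $\xi$ is accepted with probability at least $1-1/n$, uniformly over $\Xi$. On this event all sufficiently close candidates are accepted, so $\beta\in\mathcal B_n$.

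Any accepted $\tilde\xi$ shares an accepting batch with $\xi$. Hence Lemma 3 applies with $\epsilon=2n^{-1/2}(\log n)^{d+2}$. Choose $I'$ to contain $I^-$ in its interior. Then $\tilde\beta=\alpha\beta+o(e_n)$ and $F_{\tilde G}(\alpha t+b)=F_G(t)+o(e_n)$ on $I'$. By Lemma 2, $\alpha\to1$ and $b\to0$ uniformly.

Compare two accepted candidates and substitute $t'=\alpha_1t+b_1$, whose range eventually covers $I^-$. This gives $|\alpha_2/\alpha_1-1|\le\delta(e_n;I^-,c)$. All accepted coefficients therefore lie within $o(e_n)$ of a segment of the line $\mathbb R\beta$, of length at most $(1+o(1))\|\beta\|\delta(e_n;I^-,c)$. This bounds the radius.

The center of $\mathcal B_n$ lies in the closed convex hull of the accepted coefficients, which gives the bound on the direction. When $H$ is known, use the last assertion of Lemma 3. □

**PROOF OF THEOREM 4.** Fix $c^-<c$ and put $\epsilon_n=n^{-1/2}/\log n$. Choose solutions of (3.1), with $c^-$ in place of $c$, such that $|\alpha_n-1|\sim\delta(\epsilon_n;I,c^-)$. Apply Lemma 1 with $h_0=0$. By Lemma 2 both priors are eventually supported in $\Psi(\eta)$, and the distance between the mixtures tends to zero. Since
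$$\|T_n-\beta_0\|+\|T_n-\alpha_n\beta_0\|\ge|\alpha_n-1|\,\|\beta_0\|,$$
we obtain
$$R_n(\eta)\ge(\tfrac12-o(1))\|\beta_0\|\,\delta(\epsilon_n;I,c^-).$$

In the other direction, $\tilde\beta_n$ is bounded, so Theorem 3 gives
$$\sup_{\Psi(\eta)}E\|\tilde\beta_n-\beta\|\le(\tfrac12+o(1))(\|\beta_0\|+\eta)\,\delta(e_n;I^-,c)+O(e_n).$$
Both $\log(1/\epsilon_n)$ and $\log(1/e_n)$ equal $\frac12\log n+O(\log\log n)$. Apply Theorem 2, and then let $\eta\downarrow0$, $I^-\uparrow I$ and $c^-\uparrow c$. □

**PROOF OF COROLLARY 1.** A fixed wrong design is rejected with probability tending to one, by the Glivenko–Cantelli theorem. For a correct design, the uniform distance exceeds $t/\sqrt n$ with probability at most $Ce^{-t^2}$ [11]. It is therefore rejected with probability $O(1/n)$.

When the design is correct, the proof of Theorem 3 shows that $P(\beta\in\mathcal B_n)\ge1-1/n$ for large $n$, throughout $\Xi$. A root-$n$ consistent $\hat\beta_n$ then lies in the enlarged ball with probability tending to one. This proves (a).

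For (b), outside an event of probability $O(1/n)$,
$$\|\check\beta_n-\beta\|\le2\operatorname{radius}(\mathcal B_n)+n^{-1/2}\log n.$$
The estimator is bounded, so Theorems 2–4 complete the proof. □
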